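# Rates, Variances and Coverage for the Predictive CLT via Order Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

The predictive central limit theorem (CLT) of Fortini et al. (2026) measures epistemic uncertainty by a variance $V/n^\gamma$, where the rate $\gamma$ and the matrix $V$ depend on the predictive rule. The transformers to which it is applied ignore the order of their context, a property that the theorem does not use. We determine what this symmetry implies on finite sample spaces, assuming no smoothness, parametric form or martingale property. With two classes and no covariates, it forces $\gamma=1$ and the Bernoulli variance. With a third class or a second covariate value, every $\gamma\in(0,1)$ occurs, together with every covariance matrix. The case $\gamma=1$ is rigid in all dimensions: $V$ is the covariance of a projection of one observation, so it obeys a Cramér–Rao bound. In this case the credible intervals also have at least nominal asymptotic frequentist coverage, in measure under the rule's implicit prior.

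## 1 Introduction

A predictive rule is *order-invariant* if its forecast is unchanged when the observations in its context are permuted. TabPFN (Hollmann et al., 2025) is designed to have this property. Order invariance is much weaker than exchangeability, since any function of the class counts defines such a rule.

Fortini et al. (2026) give a second set of requirements, the *signed conditions*, under which a rule has an asymptotically Gaussian posterior with variance $V/n^\gamma$. These conditions are also much weaker than exchangeability, and they leave $\gamma$ and $V$ free. We ask which pairs $(\gamma,V)$ remain possible when the two requirements are imposed together.

A **Bernoulli** example shows why this is a real question. Start from $g_0=1/2$, fix $\rho\in(1/2,1]$, and update the predicted success probability by
$$
g_n=g_{n-1}+\frac{\rho}{n+1}(Y_n-g_{n-1}). \tag{1}
$$
Each of these rules satisfies the signed conditions with $\gamma=1$ and $V=\rho^2\tilde\theta(1-\tilde\theta)$, where $\tilde\theta=\lim g_n$. At $\rho=0.6$, the 95% credible interval has limiting coverage of about 62%. Only $\rho=1$ gives the right variance, and only $\rho=1$ is order-invariant. We show that order invariance selects this rate and variance among *all* binary rules that satisfy the signed conditions.

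**The supervised setting.** With $K$ classes and $J$ covariate values, a forecast has $d=J(K-1)$ free coordinates. The answer changes at $d=2$. From there on, an order-invariant rule can use the counts to store information about its own past, and it can contract at any slower polynomial rate.

**Why the question matters.** Fortini et al. (2026) assume $\gamma=1$ in their experiments and list the estimation of $\gamma$ as an open problem. Their evidence on frequentist coverage is empirical. Our results say when the assumption $\gamma=1$ follows from symmetry, and that symmetry turns this assumption into a coverage guarantee.

**Contributions.**

- **All possible rates.** The set of rates attained by order-invariant rules is $\{1\}$ if $d=1$ and $(0,1]$ if $d\ge2$. At rates $\gamma<1$ the covariance is arbitrary (Theorems 5.1 and 5.2).
- **The variance at the root-$n$ rate.** If $\gamma=1$, then $V=B\Sigma B^\top$, where $\Sigma$ is the covariance of one observation and $B^2=B$ (Theorem 5.3).
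- **Coverage from symmetry.** If $\gamma=1$, then $V$ is also the asymptotic sampling covariance of the forecast under i.i.d. data (Theorem 5.5).

**Outline.** Sections 2 and 3 give the setting and earlier work. Section 4 explains the arguments informally, and Section 5 states the theorems. Section 6 gives examples. The appendices contain the proofs.

## 2 Background

**Order-invariant rules.** Let $\mathcal Z$ be a finite set with at least two points, identified with the standard basis of $\mathbb R^{\mathcal Z}$. Put $S_n=Z_1+\dots+Z_n$ and $\mathcal F_n=\sigma(Z_{1:n})$. An order-invariant rule is an arbitrary map $f$ from count vectors to probability vectors. It defines a law $\mathbb P$ through
$$
p_n:=\mathbb E[Z_{n+1}\mid\mathcal F_n]=f(S_n).
$$
Its updates are $\Delta_k=p_k-p_{k-1}$, and its drifts are $b_k=\mathbb E[\Delta_k\mid\mathcal F_{k-1}]$. Both lie in the space $\mathcal H$ of vectors whose entries sum to zero. We regard $\Sigma(p)=\operatorname{diag}(p)-pp^\top$ as an operator on $\mathcal H$. It is positive definite when all entries of $p$ are positive.

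**Signed conditions.** For $\gamma>0$, let $\Omega_\gamma$ be the event on which the following hold:

- **(S1)** $p_n\to\tilde p$, and all entries of $\tilde p$ are positive.
- **(S2)** $n^{\gamma/2}\sum_{k>n}b_k\to0$ and $n^\gamma\sum_{k>n}|b_k|^2\to0$.
- **(S3)** $n^\gamma\sum_{k>n}\Delta_k\Delta_k^\top$ converges to a finite matrix $V$, which may be singular.

Our rigidity results use only these pathwise conditions. Our counterexamples also satisfy the quasi-martingale and moment conditions
$$
\sum_k k^{\gamma/2}\,\mathbb E|b_k|<\infty,\qquad \mathbb E\sup_k k^{\gamma/2}|\Delta_k|<\infty. \tag{Q}
$$

**Covariates.** Let $\mathcal Z=\mathcal X\times\mathcal Y$, with $|\mathcal X|=J\ge1$ and $|\mathcal Y|=K\ge2$. Each covariate is drawn independently of the past from a fixed positive distribution $q$. A classifier $P_n(x,y)$ then gives $p_n(x,y)=q(x)P_n(x,y)$. The updates lie in
$$
\mathcal T_q=\Big\{v:\ \sum_y v(x,y)=0\text{ for all }x\Big\},\qquad \dim\mathcal T_q=J(K-1).
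$$

On the full grid of covariates and classes, Theorem 5.3 of Fortini et al. (2026) reads as follows. Suppose that (S2) and (S3) hold a.s., with $\operatorname{ran}V=\mathcal T_q$, and that the second part of (Q) holds. Suppose also that $n^{\gamma/2}\sum_{k>n}b_k$ and $n^{\gamma/2}\sup_{k\ge n}|b_k|$ are dominated in $L^1$. Then $p_n$ converges, and
$$
\mathcal L\big(n^{\gamma/2}(\tilde p-p_n)\mid\mathcal F_n\big)\to\mathcal N(0,V)\quad\text{a.s.} \tag{2}
$$
We call these hypotheses the *full signed conditions*. They imply $\mathbb P(\Omega_\gamma)=1$. Indeed, on $\{\tilde p(z)=0\}$ the conditional probability of this same event tends to one, which is incompatible with (2). Conversely, (Q) and (S3), with $\operatorname{ran}V=\mathcal T_q$, imply the full signed conditions.

## 3 Related Work

Limit theory for predictive rules has been developed for martingales (Berti et al., 2004), for almost conditionally identically distributed sequences (Battiston and Cappello, 2026), and under the signed conditions (Fortini et al., 2026). This work derives Gaussian limits from assumptions on the updates. We ask which of those limits are compatible with symmetry.

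Fortini et al. (2000) characterise exchangeability by order invariance together with symmetry of the two-step forecast. For binary data, the latter is just the identity $b_k=0$. That algebraic argument is unavailable under (S2), where the drift need not even be absolutely summable. The closest rigidity result is due to Lee and Toner (2026). They show that the update flows of a smooth natural-gradient learner commute only for exponential families with learning rate $1/(n+\mathrm{const})$. Our rules have no prescribed update equation and no regularity in the counts. They are time-dependent, multicolour versions of the urns of Hill et al. (1980).

Fortini and Petrone (2025) ask for conditions on a predictive rule that give its credible intervals good frequentist coverage. Fong and Yiu (2026) prove a Bernstein–von Mises theorem for parametric martingale posteriors. Frazier and Wang (2026) and Wang et al. (2026) study miscalibration and its repair. Strebl and Jahn (2026) correct the posterior width of tabular models by a jackknife. Theorem 5.5 gives one answer to the question of Fortini and Petrone on finite spaces. It assumes nothing about the behaviour of the rule under i.i.d. sampling.

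Several ideas in the proofs have precedents. Tehranchi (2017) uses the eikonal equation to show that a function mapping Brownian motion to Brownian motion is affine; see also Caffarelli and Crandall (2010). Lemma A.2 is a time-dependent analogue with nonlinear feedback. The separation of trajectories by general position in Appendix B.2 is in the spirit of Shnirelman (1994). That construction also uses the $\tanh$ drift familiar from filtering (Beneš, 1981) and the drift argument of Hajek (1982).

## 4 Methodology

This section is informal. Think of $S_n$ as the position of a particle and of $p_n$ as its velocity. Order invariance says that velocity is a function of position and time. The signed conditions say that, after rescaling, the velocity is a Gaussian martingale.

When $\gamma<1$, velocity fluctuations displace the particle by about $n^{1-\gamma/2}$, which dominates the sampling noise $n^{1/2}$. On a line, two independent particles would then sometimes cross with different velocities, and order invariance forbids this. In a plane, their paths can be arranged to miss each other. The gap between the two scales leaves room to do so with negligible drift.

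When $\gamma=1$, the two scales agree. Sampling noise smooths the rescaled velocity field $F$, which solves a backward Burgers equation. Condition (S3) makes $DF\,DF^\top$ constant in space. This forces $F$ to be affine, and the equation then forces $F_t(x)=Bx/t$ with $B^2=B$. Table 1 records the outcome.

**Table 1.** Order-invariant rules under the full signed conditions.

| Setting | Possible rates | Variance when $\gamma=1$ |
|---|---|---|
| Two classes, no covariates | $\gamma=1$ | $\tilde\theta(1-\tilde\theta)$ |
| $K\ge3$ classes, no covariates | all $\gamma\in(0,1]$ | $\Sigma(\tilde p)$ |
| $J\ge2$ covariate values | all $\gamma\in(0,1]$ | inverse Fisher information, plus a positive semidefinite term of rank at most $J-1$ |

## 5 The Predictive CLT for Order-Invariant Rules

All rules in this section are order-invariant. The proofs are in Appendix B.

### 5.1 The rate

**Theorem 5.1.** *Suppose that $\gamma>1$, or that $\gamma<1$ and $|\mathcal Z|=2$. Then $V=0$ a.s. on $\Omega_\gamma$.*

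The restriction on slow rates disappears in dimension two.

**Theorem 5.2.** *Let $\mathcal T\subseteq\mathcal H$ be a subspace of dimension $d\ge2$, and let $p_\circ$ be a probability vector with positive entries. Let $\gamma\in(0,1)$, and let $V\ne0$ be a positive semidefinite matrix with range contained in $\mathcal T$. There is an order-invariant rule such that:*

*(i) its values lie in $p_\circ+\mathcal T$ and have entries bounded away from zero;*

*(ii) it satisfies (Q), and it satisfies (S1)–(S3) a.s. with the given $\gamma$ and $V$.*

No exchangeable law behaves like this. Under exchangeability, $\mathbb E|p_n-\tilde p|^2\le\mathbb E|S_n/n-\tilde p|^2\le1/n$.

### 5.2 The variance

**Theorem 5.3.** *Almost surely on $\Omega_1$, there is a linear map $B:\mathcal H\to\mathcal H$ such that*
$$
B^2=B,\qquad V=B\,\Sigma(\tilde p)\,B^\top .
$$
*In particular, $V=\Sigma(\tilde p)$ whenever $V$ is invertible on $\mathcal H$.*

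**Corollary 5.4.** *In the supervised setting, the set of rates $\gamma>0$ at which some order-invariant classifier satisfies the full signed conditions is $\{1\}$ if $J(K-1)=1$, and $(0,1]$ otherwise.*

*Suppose these conditions hold with $\gamma=1$. Let $\tilde P=\lim P_n$, and let $V^P$ be the covariance in the predictive CLT for $P_n$. Then a.s.*
$$
V^P\ \succeq\ \bigoplus_{x\in\mathcal X}\frac{\Sigma(\tilde P(x,\cdot))}{q(x)},
$$
*and the difference has rank at most $J-1$.*

### 5.3 Frequentist coverage

For $c\in[0,1)$, define
$$
V_{n,c}=\frac1{(1-c)n}\sum_{cn<k\le n}k^2\Delta_k\Delta_k^\top .
$$
The choice $c=0$ gives the estimator $V_n$ of Fortini et al. (2026). Let $p^\infty$ denote the law of i.i.d. observations from $p$. The *implicit prior* $\pi$ is the law of $\tilde p$ under $\mathbb P$.

**Theorem 5.5.** *Suppose that $\mathbb P(\Omega_1)=1$. Then $V$ is a.s. a function $V(\tilde p)$ of the limit, and the following hold.*

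*(i) Fix $c\in(0,1)$. The bounded-Lipschitz distance between the law of $\big(\sqrt n(p_n-p),V_{n,c}\big)$ under $p^\infty$ and $\mathcal N(0,V(p))\otimes\delta_{V(p)}$ tends to zero in $\pi$-measure.*

*(ii) Fix a vector $w$ and $\alpha\in(0,1)$. Let $\operatorname{cov}_{n,c}(p)$ be the $p^\infty$-probability that*
$$
w^\top p_n\pm z_{1-\alpha/2}\big(w^\top V_{n,c}w/n\big)^{1/2}
$$
*contains $w^\top p$. On $\{p:w^\top V(p)w>0\}$, in $\pi$-measure,*
$$
\operatorname{cov}_{n,c}\to1-\alpha\quad(0<c<1),\qquad (1-\alpha-\operatorname{cov}_{n,0})_+\to0 .
$$

## 6 Examples

**Order invariance is needed.** Rule (1) is a martingale with updates $O(1/n)$ and $V=\rho^2\tilde\theta(1-\tilde\theta)$. For $\rho<1$ we have $g_n\ge cn^{-\rho}$, which gives
$$
\mathbb E[1/g_{n+1}\mid\mathcal F_n]\le(1+Cn^{\rho-2})/g_n .
$$
Hence $\tilde\theta>0$ a.s., and by symmetry $\tilde\theta<1$. The full signed conditions therefore hold.

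Under i.i.d. sampling, $g_n$ is a weighted average with asymptotic variance $\rho^2\theta(1-\theta)/\{(2\rho-1)n\}$. The limiting coverage is $2\Phi(z_{1-\alpha/2}\sqrt{2\rho-1})-1$, which is below $1-\alpha$.

**The projection can be oblique.** On three classes, put $\theta_n=(S_n(1)+1)/(n+2)$ and
$$
p_n=\phi(\theta_n),\qquad \phi(\theta)=\big(\theta,\ \theta(1-\theta),\ (1-\theta)^2\big).
$$
Then $\theta_n$ is a Pólya urn, $b_n=O(n^{-2})$, and Theorem 5.3 holds with $Bv=v(1)\phi'(\tilde\theta)$. The variance is $2-\tilde\theta$ times the Cramér–Rao bound of the model $\phi$. So an order-invariant rule can be inefficient, although its intervals still cover.

**A diagnostic without drifts.** Fortini et al. (2026, Appendix H) examine two order-invariant Beta-Bernoulli transformers. For the less trained one, they report values of $V$ around $0.3$ to $0.5$ times $\tilde\theta(1-\tilde\theta)$ on rollouts near the boundary, and they read this as compatible with (S3).

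By Theorem 5.3, the only nonzero ratio compatible with (S1)–(S3) together is one. Either the reported values have not reached their limits, or the conditions fail on those rollouts. The ratio thus tests the signed conditions without any estimate of $b_k$.

## 7 Conclusion

**Summary.** On finite sample spaces, order invariance determines the rate of the predictive CLT exactly when there are two classes and no covariates. Once the rate is known to be root-$n$, it constrains the variance and gives frequentist coverage in every dimension.

**Limitations.** The results require finitely many classes and covariate values, and they impose the conditions on the whole forecast. Coverage is proved in $\pi$-measure, not at every $p$. We do not claim that TabPFN satisfies the signed conditions, or that a particular architecture can represent the rules of Theorem 5.2.

**Outlook.** We have not determined whether the rules of Theorem 5.2 can be exact martingales. Extending Theorem 5.3 to continuous covariates by our method would require an infinite-dimensional version of Lemma A.2.

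## Appendix A. Proof preliminaries

### A.1 A scaling limit

Fix a path $\omega$, and let $\mathbb P_m=\mathbb P(\cdot\mid\mathcal F_m)(\omega)$. For an integer $L\ge2$, $t\in[1,L]$ and $k=\lfloor mt\rfloor$, put
$$
G^m_t=m^{\gamma/2}(p_k-p_m),\qquad
X^m_t=\frac{S_k-S_m-(k-m)p_m}{\sqrt m},\qquad
W^m_t=\frac1{\sqrt m}\sum_{i=m+1}^k(Z_i-p_{i-1}).
$$
These processes are related by
$$
X^m_t=W^m_t+m^{(1-\gamma)/2}\int_1^{k/m}G^m_s\,ds. \tag{3}
$$
We also use the $\mathcal F_{k-1}$-measurable bound $\bar\Delta_k=\max_z|f(S_{k-1}+z)-f(S_{k-1})|$.

**Lemma A.1.** *For almost every $\omega\in\Omega_\gamma$, we have $k^{\gamma/2}\bar\Delta_k\to0$, and the following hold for every $L$, with $V=V(\omega)$ and $\Sigma=\Sigma(\tilde p(\omega))$.*

*(i) $[G^m]_t\to(1-t^{-\gamma})V$ uniformly on $[1,L]$, in $\mathbb P_m$-probability.*

*(ii) The pairs $(G^m,W^m)$ are tight under $\mathbb P_m$. Every limit $(G,W)$ is a continuous martingale in its own filtration, with $\langle G\rangle_t=(1-t^{-\gamma})V$ and $\langle W\rangle_t=(t-1)\Sigma$. Each of $G$ and $W$ is a Gaussian process.*

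We call such paths *typical*.

*Proof.* Condition (S3) gives $k^{\gamma/2}|\Delta_k|\to0$. For $\epsilon>0$,
$$
\mathbb P\big(k^{\gamma/2}|\Delta_k|>\epsilon\mid\mathcal F_{k-1}\big)\ge\min_zp_{k-1}(z)\,\mathbf 1\{k^{\gamma/2}\bar\Delta_k>\epsilon\}.
$$
The conditional Borel–Cantelli lemma and (S1) give the first assertion.

If uniformly bounded variables $\eta_m$ converge a.s. to $\eta$, then $\mathbb E[\eta_m\mid\mathcal F_m]\to\eta$ a.s. (Blackwell and Dubins, 1962, Theorem 2). So any given sequence that tends to zero on $\Omega_\gamma$ also tends to zero in $\mathbb P_m$-probability, for a.e. $\omega\in\Omega_\gamma$. By Lévy's zero-one law, any given random vector converges in $\mathbb P_m$-probability to its value at $\omega$. Thus (S1)–(S3), uniformly over $n\ge m$, hold in $\mathbb P_m$-probability with constant limits. The same is true of $m^{\gamma/2}\sup_{k>m}\bar\Delta_k\to0$. This proves (i).

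Now consider the martingale
$$
M^m_t=m^{\gamma/2}\sum_{m<k\le mt}(\Delta_k-b_k)\,\mathbf 1\{m^{\gamma/2}\bar\Delta_k\le1\}.
$$
Its jumps are bounded by $2$, and its largest jump tends to zero in probability. By (S2) and Cauchy–Schwarz, both $M^m-G^m$ and $[M^m]-[G^m]$ tend to zero uniformly in probability.

The martingale functional CLT (Ethier and Kurtz, 1986, Theorem 7.1.4) gives the stated limits of $M^m$ and of $W^m$ separately. Joint limits are local martingales because the jumps are uniformly bounded (Jacod and Shiryaev, 2003, Proposition IX.1.17). Their brackets are bounded, so they are martingales. ∎

### A.2 A rigidity lemma for Brownian motion

In the next two lemmas $\gamma\ge1$. We put $\kappa=1$ if $\gamma=1$ and $\kappa=0$ otherwise.

**Lemma A.2.** *Let $X$ be a standard Brownian motion in $\mathbb R^D$ on $[1,L]$. Let $G$ be a continuous $\mathbb R^D$-valued semimartingale in the same filtration, with $X_1=G_1=0$. Assume that:*

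*(i) $\langle G\rangle_t=(1-t^{-\gamma})V$ for a constant matrix $V$;*

*(ii) $G_t+\kappa\int_1^tA_sG_s\,ds$ is a local martingale, where $d\langle G,X\rangle_t=A_t\,dt$;*

*(iii) for each $t\in(1,L)$, $G_t$ is a.s. a Borel function of $X_t$.*

*If $\gamma>1$, then $V=0$. If $\gamma=1$, then $G_t=BX_t/t$ for a constant matrix $B$ with $B^2=B$ and $BB^\top=V$.*

*Proof.* **Regularity.** By the Kunita–Watanabe inequality, $\langle G,X\rangle$ is Lipschitz, so $A$ exists and is bounded. Take $A_t$ to be its entrywise upper right derivative.

By (iii), increments of the bracket within $[t,t+\epsilon]$ are a.s. functions of $(X_s)_{t\le s\le t+\epsilon}$. Blumenthal's zero-one law then shows that $A_t$ is a.s. a function of $X_t$. Choose jointly measurable $F$ and $a$, with $a$ bounded, such that $G_t=F_t(X_t)$ and $A_t=a_t(X_t)$.

By (i), (ii) and Gronwall's inequality, $\sup_t|G_t|$ has all moments. Hence $F\in L^r_{\rm loc}((1,L)\times\mathbb R^D)$ for every finite $r$. Let $H$ be the heat semigroup. Condition (ii) and the Markov property give
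$$
F_s=H_{t-s}F_t+\kappa\int_s^tH_{u-s}(a_uF_u)\,du\quad\text{a.e.},\qquad 1<s<t<L .
$$
The terms are absolutely integrable against the density of $X_s$. By Fubini's theorem, in the sense of distributions,
$$
\partial_tF+\tfrac12\textstyle\sum_i\partial_i^2F=-\kappa\,aF. \tag{4}
$$

Interior estimates for the heat equation (Ladyzhenskaya et al., 1968, Chapter IV) give $F\in W^{1,2}_{r,\rm loc}$ for every finite $r$. So $F$ and its spatial Jacobian $DF$ have locally Hölder versions. Itô's formula for this Sobolev class (Krylov, 1980, Section 2.10) identifies $a=DF$ a.e. Repeated Schauder estimates in (4) now show that $F$ is smooth. By (i) and continuity,
$$
DF_t(x)\,DF_t(x)^\top=\gamma t^{-\gamma-1}V\qquad\text{for all }(t,x). \tag{5}
$$

**Affineness.** By (5), each component of $F_t$ has a gradient of constant length. Such a function $g$ is affine, by the following classical argument.

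Assume without loss that $|\nabla g|=1$. Then $D^2g\,\nabla g=0$, so the gradient curves are straight lines. With $e=\nabla g(x)$, this gives $g(x+re)=g(x)+r$ for all real $r$. Since $g$ is $1$-Lipschitz,
$$
|g(y)-g(x)-r|\le|y-x-re|.
$$
Letting $r\to\pm\infty$ yields $g(y)-g(x)=e^\top(y-x)$.

**The slope.** We may therefore write $DF_t=A(t)$. Differentiating (4) in $x$ gives $A'=-\kappa A^2$. If $\kappa=0$, then $A$ is constant, and (5) forces $V=0$.

If $\kappa=1$, put $B=tA$ and $\Gamma=I-B$. Then
$$
BB^\top=V,\qquad tB'=\Gamma B,\qquad t\Gamma'=\Gamma^2-\Gamma .
$$
Differentiating the first identity shows that $\Gamma V$ is antisymmetric for all $t$. Differentiating again shows that $\Gamma^2V$ is antisymmetric. But $\Gamma^2V=-\Gamma V\Gamma^\top$ is symmetric, so
$$
0=\Gamma V\Gamma^\top=(\Gamma B)(\Gamma B)^\top.
$$
Hence $\Gamma B=0$, which means that $B$ is idempotent and constant.

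Finally, Itô's formula and (4) give $dG=B(dX-G\,dt)/t$. Since $G_1=0$, we have $BG=G$, and so $d(tG)=B\,dX$. ∎

### A.3 Local linearity of the rule

Let $\mathbb Q_m$ be the law under which the context $Z_{1:m}(\omega)$ is continued by i.i.d. draws from $p_m(\omega)$. Here both $\mathbb P_m$ and $\mathbb Q_m$ are restricted to $\mathcal F_{Lm}$.

**Lemma A.3.** *Let $\gamma\ge1$, and let $\omega$ be typical. Then $\mathbb Q_m$ is contiguous with respect to $\mathbb P_m$. If $\gamma>1$, then $V=0$. If $\gamma=1$, every subsequence has a further subsequence along which*
$$
\sup_{1\le t\le L}\big|G^m_t-BX^m_t/t\big|\to0\quad\text{in }\mathbb Q_m\text{-probability},
$$
*for some $B$ with $B^2=B$ and $B\Sigma B^\top=V$.*

*Proof.* Pass to a subsequence along which $(G^m,W^m)$ converges in law under $\mathbb P_m$. By (3), $X^m$ converges jointly to $X=W+\kappa\int G$.

**Change of measure.** The log-likelihood ratio of $\mathbb Q_m$ to $\mathbb P_m$ is $\sum_{k=m}^{Lm-1}\log(1+r_k)$. With probability tending to one, all these $p_k$ are close to $\tilde p(\omega)$, and then
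$$
r_k=\frac{p_m(Z_{k+1})}{p_k(Z_{k+1})}-1=-(p_k-p_m)^\top\Sigma(p_k)^{-1}(Z_{k+1}-p_k).
$$
We have $\max_k|r_k|\to0$ in probability. Expand the logarithm and use the convergence of stochastic integrals and their quadratic variations (Kurtz and Protter, 1991, Theorem 2.2). The likelihood ratio converges, jointly with the processes, to
$$
U=\exp\Big(-\kappa\int_1^LG^\top\Sigma^{-1}dW-\frac\kappa2\int_1^LG^\top\Sigma^{-1}G\,dt\Big).
$$
Since $G$ is Gaussian with bounded variance, Novikov's condition holds on sufficiently short intervals. Hence $\mathbb EU=1$ (Karatzas and Shreve, 1991, Corollary 3.5.14).

Le Cam's first and third lemmas (van der Vaart, 1998, Lemma 6.4 and Theorem 6.6) give contiguity. They also show that, under $\mathbb Q_m$, the pair $(G^m,X^m)$ converges to $(G,X)$ under the measure $\mathbb Q$ with density $U$. By Girsanov's theorem, $\Sigma^{-1/2}X$ is a standard Brownian motion under $\mathbb Q$, and $(\Sigma^{-1/2}G,\Sigma^{-1/2}X)$ satisfies (i) and (ii) of Lemma A.2.

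**Order invariance survives the limit.** It remains to check (iii). Fix $1<s<t\le L$ and a bounded Lipschitz function $\varphi$. For attainable $x$, put
$$
\psi_m(x)=\mathbb E_{\mathbb Q_m}\big[\varphi(G^m_t)\mid X^m_s=x\big].
$$
If $N$ is multinomial$(r,p)$ and $z\in\mathcal Z$, then $N+z$ has density $y\mapsto y(z)/\{(r+1)p(z)\}$ with respect to multinomial$(r+1,p)$. This density has variance $O(1/r)$. Shifting $N$ by an integer vector $v\in\mathcal H$ therefore changes its law by at most $C|v|/\sqrt r$ in total variation.

By order invariance, $G^m_t$ is a function of $X^m_t$. It follows that the $\psi_m$ are uniformly bounded and uniformly Lipschitz. Extend them to $\mathcal H$ with the same bounds, and extract a locally uniform limit $\psi$.

Since $G^m_s$ is a function of $X^m_s$, Jensen's inequality gives
$$
\mathbb E_{\mathbb Q_m}|\varphi(G^m_s)-\psi_m(X^m_s)|\le\mathbb E_{\mathbb Q_m}|\varphi(G^m_s)-\varphi(G^m_t)|.
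$$
In the limit, $\mathbb E_{\mathbb Q}|\varphi(G_s)-\psi(X_s)|\le\mathbb E_{\mathbb Q}|\varphi(G_s)-\varphi(G_t)|$. Letting $t\downarrow s$ shows that $\varphi(G_s)$ is an $L^1$ limit of functions of $X_s$. This proves (iii). Apply Lemma A.2 and return to the original coordinates. ∎

### A.4 Tightness at the root-$n$ rate

**Lemma A.4.** *Suppose that $\mathbb P(\Omega_1)=1$, and put*
$$
H_n=\sqrt n\big(|p_n-\tilde p|+|S_n/n-\tilde p|\big),\qquad \eta_n=\sqrt n\operatorname{dist}(p_n-\tilde p,\operatorname{ran}V).
$$
*Under $\mathbb P$, the sequence $(H_n)$ is tight, and $\eta_n\to0$ in probability.*

*Proof.* Let $e_k=\Delta_k-b_k$. Summing (S2) and (S3) over dyadic blocks gives $\sup_nn^{-1}\sum_{k\le n}k^2|e_k|^2<\infty$ a.s. For $R>0$, let $I_k$ be the indicator of the predictable event
$$
\Big\{\sum_{i<l}i^2|e_i|^2\le Rl\ \text{ and }\ l\bar\Delta_l^2\le R\ \text{ for all }l\le k\Big\}.
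$$
Then $\sum_{k\le n}k^2|e_k|^2I_k\le5Rn$ for all $n$, and hence $\sum_{k>n}|e_k|^2I_k\le20R/n$.

Let $E_R$ be the event that all $I_k$ equal one and $\sup_n\sqrt n|\sum_{k>n}b_k|\le R$. Its probability tends to one as $R\to\infty$. By orthogonality of martingale increments,
$$
\mathbb E\big[|p_n-\tilde p|;E_R\big]\le(\sqrt{20R}+R)/\sqrt n .
$$
Also, $S_n-n\tilde p$ is the sum of $\sum_{k<n}(p_k-\tilde p)$ and a martingale with bounded increments. Tightness of $H_n$ follows.

For the second claim, write $\sqrt n(\tilde p-p_n)=G^n_L+\sqrt n(\tilde p-p_{Ln})$. Under $\mathbb P_n$, the first term converges to a law carried by $\operatorname{ran}V(\omega)$, and the orthogonal projection onto $\operatorname{ran}V$ converges in probability to its value at $\omega$. So the distance of the first term from $\operatorname{ran}V$ tends to zero in $\mathbb P$-probability. The second term has norm at most $H_{Ln}/\sqrt L$. Let $L\to\infty$. ∎

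## Appendix B. Proofs

### B.1 Proof of Theorem 5.1

Lemma A.3 covers $\gamma>1$. Let $\gamma<1$ and $|\mathcal Z|=2$, and identify every vector with its first coordinate. Suppose that $V(\omega)>0$ at a typical $\omega$.

Run two independent continuations $(S_k,p_k)$ and $(S_k',p_k')$ under $\mathbb P_m$. By Lemma A.1 and (3), on $[1,3]$,
$$
\Big(m^{\gamma/2}(p_{\lfloor mt\rfloor}-p'_{\lfloor mt\rfloor}),\ m^{\gamma/2-1}(S_{\lfloor mt\rfloor}-S'_{\lfloor mt\rfloor})\Big)\Longrightarrow\Big(Y_t,\ \int_1^tY_s\,ds\Big).
$$
Here $Y$ is a Brownian motion run with the clock $2V(1-t^{-\gamma})$. It has full support among continuous paths starting at zero. So the nonempty open set
$$
\Big\{\int_1^2Y<0<\int_1^3Y,\quad \min_{[2,3]}Y>0\Big\}
$$
has positive probability.

For large $m$, it therefore has positive probability that $S_{2m}<S'_{2m}$, that $S_{3m}>S'_{3m}$, and that $p_k>p_k'$ for all $2m\le k\le3m$. The integer $S_k-S_k'$ changes by at most one at each step, so it vanishes at some such $k$. There $p_k=f(S_k)=f(S_k')=p_k'$, a contradiction. ∎

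### B.2 Proof of Theorem 5.2

We build a network of well-separated tracks whose velocities perform a random walk. The counts reveal which track is being followed, and the rule keeps them close to that track.

**Notation.** Let $\Pi$ be the orthogonal projection onto $\mathcal T$. Put $\xi_k=\Pi(Z_k-p_\circ)$ and $R_n=\sum_{k\le n}\xi_k$. The rule will be $p_n=p_\circ+u_n$, where $u_n\in\mathcal T$ is a function of $(n,R_n)$ and
$$
|u_n|\le a:=\tfrac12\min_zp_\circ(z).
$$
Any such rule is order-invariant and satisfies (i). Moreover, $|\xi_k|\le2$ and $\mathbb E[\xi_{n+1}\mid\mathcal F_n]=u_n$.

Write $V=r^{-1}\sum_{i=1}^r\theta_i\theta_i^\top$ with nonzero $\theta_i\in\mathcal T$, and extend $(\theta_j)$ periodically. Since $d\ge2$, we can choose unit vectors $\eta_j\in\mathcal T$ orthogonal to $\theta_j$.

Fix an integer $M\ge44/\min(\gamma,1-\gamma)$, and put $N_j=j^{12d+4}$ and $t_j=N_j^M$. Block $j$ is the time interval $[t_j,t_{j+1}]$. Within it we drop the index $j$ and use the scales
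$$
T=t_{j+1}-t\asymp t/j,\qquad \nu=t^{-\gamma/2},\qquad \ell=t\nu,\qquad \delta=(t^{-\gamma}-t_{j+1}^{-\gamma})^{1/2}\asymp\nu j^{-1/2},
$$
$$
\tau=t/N^2,\qquad \tau_0=t/N^7,\qquad \lambda=N^4/\sqrt t,\qquad h=N^{16}/\nu^2 .
$$
The choice of $M$ ensures that
$$
\nu\le N^{-22},\qquad \sqrt t\le\ell N^{-22},\qquad \lambda\le\nu N^{-18},\qquad h\nu\le\sqrt t\,N^{-6}. \tag{6}
$$

We use the blocks $j\ge j_0$, with $j_0$ sufficiently large, and set $u_n=0$ before $t_{j_0}$. Constants in the deterministic estimates do not depend on $j$ or $j_0$. An event in block $j$ is *overwhelming* if its complement has probability $O(e^{-cj})$ for some $c>0$.

**Step 1: the tracks.** A node $\alpha$ at level $j$ has a position $x_\alpha\in\mathcal T$ and a velocity $v_\alpha\in\mathcal T$. Level $j_0$ consists of one node, with $x=v=0$.

Each node $\alpha$ is the tail of two edges $e=(\alpha,\pm)$, with velocities $v_e=v_\alpha\pm\delta\theta_j$. Round the pair $(x_\alpha+Tv_e,\,v_e)$ to a cubic grid with mesh $\ell j^{-3}$ in position and $\nu j^{-2}$ in velocity. The distinct rounded pairs $(\bar x_\beta,v_\beta)$ index the nodes at level $j+1$, and the head of $e$ is the node to which it is rounded. The position $x_\beta$ will be chosen in the ball of radius $\ell j^{-3}$ about $\bar x_\beta$.

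The track of $e$ is $c_e(n)=x_\alpha+(n-t)v_e$ for $t\le n\le t+\tau$. It then moves at a constant velocity $\bar v_e$ and reaches $x_\beta$ at time $t_{j+1}$. However the positions are chosen,
$$
|\bar v_e-v_e|+|v_\beta-v_e|\le C\nu j^{-2},\qquad |x_\alpha-tv_\alpha|\le C\ell j^{1/2}. \tag{7}
$$
The first bound comes from the rounding. The second follows by summing
$$
x_\beta-t_{j+1}v_\beta=x_\alpha-tv_\alpha+O(\ell j^{-1/2})
$$
over the levels. Since $\sum_j\nu_j<\infty$, all the velocities have norm at most $a/4$ when $j_0$ is large.

Consider two edges whose tails are at distance $\Lambda$. By (7), their tracks have relative speed at most
$$
\Lambda/t+C\nu j^{1/2}. \tag{8}
$$
Their relative position thus changes by at most $\max(\Lambda,\ell)/2$ during the block. Call the edges *neighbours* if $\Lambda\le\ell$. Neighbours stay within $2\ell$ of each other, and other pairs stay more than $\ell/2$ apart. In particular, edges with a common head are neighbours. Counting grid points with the help of (7) shows that an edge has at most $Cj^{3d}j^{5d/2}\le Cj^{6d}$ neighbours.

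**Step 2: separating the tracks.** We choose the positions so that, at every level:

- **(a)** distinct nodes are at least $\ell/N$ apart;
- **(b)** tracks with different tails are at least $\ell/N^5$ apart on $[t,t+\tau]$;
- **(c)** tracks with different heads are at least $\ell/N^5$ apart on $[t+\tau,t_{j+1}]$.

Assume (a) at level $j$. By (8), tracks with different tails stay at least $\ell/(2N)$ apart on $[t,t+\tau]$, which gives (b). The two tracks from one node are $2\tau\delta|\theta_j|\ge\ell/N^3$ apart at time $t+\tau$. So all tracks are at least $\ell/N^3$ apart at that time.

Place the heads one at a time. When placing $\beta$, consider every edge $e$ into $\beta$ and every neighbour $e'$ of $e$ whose head $\beta'$ has already been placed. Put
$$
y=c_e(t+\tau)-c_{e'}(t+\tau),\qquad z=x_\beta-x_{\beta'}.
$$
We require that $z$ be at distance more than $2\ell/N$ from the line $\mathbb Ry$.

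Because $d\ge2$, one such requirement excludes at most a fraction $Cj^3/N$ of the ball available for $x_\beta$. There are at most $Cj^{12d}$ requirements, and $N=j^{12d+4}$. So they can all be met.

On $[t+\tau,t_{j+1}]$, the relative position of $e$ and $e'$ is $(1-s)y+sz$ with $0\le s\le1$. If $s\le1/(8N^3)$, its norm is at least $|y|-4s\ell\ge\ell/(2N^3)$. Otherwise its distance from $\mathbb Ry$ is at least $\ell/(4N^4)$. This proves (c). Distinct heads are more than $2\ell/N\ge\ell_{j+1}/N_{j+1}$ apart, which gives (a) at the next level.

**Step 3: the rule.** For $t\le n<t_{j+1}$, the *tube* of $e$ is the closed ball about $c_e(n)$ of radius
$$
w_n=h\nu+(t_{j+1}-n)\nu N^{-6}.
$$
By (6), $2w_n<\ell/N^5$. There are three cases.

*Splitting.* If $n<t+\tau$ and $R_n$ lies in a tube with tail $\alpha$, set
$$
u_n=v_\alpha+\tanh(y_n)\big(\delta\theta_j+\lambda\sigma^2\eta_j\big),\qquad y_n=\lambda\,\eta_j^\top\big(R_n-x_\alpha-(n-t)v_\alpha\big), \tag{9}
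$$
where $\sigma^2=\eta_j^\top\Sigma(p_\circ+v_\alpha)\eta_j\in[a,1]$.

*Focusing.* If $n\ge t+\tau$ and $R_n$ lies in a tube with head $\beta$, set
$$
u_n=\frac{x_\beta+hv_\beta-R_n}{t_{j+1}+h-n}. \tag{10}
$$

*Recapture.* If $R_n$ lies in no tube, set $u_n=a(c-R_n)/|c-R_n|$, where $c$ is the nearest of the points $c_e(n)$. Ties are broken in a fixed order.

By (b) and (c), this defines a function of $(n,R_n)$. Inside a tube, both (9) and (10) have norm at most $a/4+C\nu\le a$.

**Step 4: each block starts near a node.** Put $D_n=\min_e|R_n-c_e(n)|-w_n$. Every track continues into the next block and has speed at most $a/4$. Also, $w_{n+1}\ge w_n-a/12$. With $c$ the nearest track point at time $n$, it follows that
$$
D_{n+1}\le D_n+\zeta,\qquad \zeta=|R_{n+1}-c|-|R_n-c|+a/3,\qquad |\zeta|\le3 .
$$
If $D_n>0$ and $\varrho=|R_n-c|$, then
$$
\mathbb E\big[|R_{n+1}-c|\mid\mathcal F_n\big]\le(\varrho^2-2a\varrho+4)^{1/2}\le\varrho-a+2/\varrho .
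$$
Since $\varrho>w_n$ is large, $\mathbb E[\zeta\mid\mathcal F_n]\le-a/2$. For a small fixed $\epsilon>0$, this gives
$$
\mathbb Ee^{\epsilon D_{n+1}}\le(1-\epsilon a/4)\,\mathbb Ee^{\epsilon D_n}+e^{3\epsilon}.
$$
Hence $\sup_n\mathbb Ee^{\epsilon D_n}<\infty$, and $\{D_{t-1}\le j\}$ is overwhelming. On this event, $R_t$ is within $h\nu+j+4\le2h\nu$ of a node.

**Step 5: one block.** Generate the observations from independent uniform variables, with filtration $(\mathcal G_n)$. In block $j$, use the same uniforms to drive an auxiliary walk $R^\circ$, defined as follows.

- It starts at $R_t$ if that point is within $2h\nu$ of a node $\alpha$. Otherwise it starts at some fixed node $\alpha$.
- It follows (9) for $\tau$ steps, whether or not it is in a tube.
- It then selects the edge $e=(\alpha,\operatorname{sign}y_{t+\tau})$, with $\operatorname{sign}0=+$, and follows (10) for the head $\beta$ of $e$. It is frozen if the norm of (10) ever exceeds $a$.

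In this step $y_n$ and $\xi_n$ refer to the auxiliary walk. We show that, on an overwhelming event, it stays in the tube of $e$ and therefore equals $R$.

*The splitting phase.* The increment of $y_n$ is $O(\lambda)$. Its conditional mean is $\lambda^2\sigma^2\tanh y_n$, because $\eta_j\perp\theta_j$. Its conditional second moment is $\lambda^2(\sigma^2+O(\delta))$, because $\lambda\le\delta$.

The operator $\varphi\mapsto\frac12\varphi''+\tanh\cdot\varphi'$ sends $\tanh$ to $0$ and $\operatorname{sech}$ to $-\frac12\operatorname{sech}$. The first three derivatives of both functions are $O(\operatorname{sech})$. With $\mu_n=\tanh y_n$, Taylor's formula gives
$$
\big|\mathbb E[\mu_{n+1}-\mu_n\mid\mathcal G_n]\big|\le C\lambda^2\delta,\qquad
\mathbb E[\operatorname{sech}y_{n+1}\mid\mathcal G_n]\le(1-a\lambda^2/4)\operatorname{sech}y_n. \tag{11}
$$
By (6), the absolute drifts of $\mu$ sum to at most $C\tau\lambda^2\delta\le CN^{-16}$, and $|\mu_t|\le2N^{-2}$.

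Since $\lambda^2\tau_0=N$, the supermartingale maximal inequality shows that $\operatorname{sech}y_n\le N^{-4}$ throughout $[t+\tau_0,t+\tau]$, except with probability at most $N^4e^{-aN/4}$. On this event $y_n$ keeps one sign over that interval, and $1-|\mu_n|\le N^{-8}$.

By Azuma's maximal inequality, the martingale part of $R^\circ$ stays below $j\sqrt t$ on an overwhelming event. On the intersection of the two events, for $t\le n\le t+\tau$,
$$
|R^\circ_n-c_e(n)|\le2h\nu+C\delta\tau_0+C\delta\tau N^{-8}+\lambda\tau+j\sqrt t\le C\ell N^{-7}<w_n. \tag{12}
$$

*The focusing phase.* Let $u_n^\circ$ be the value of (10). Until freezing,
$$
u^\circ_{n+1}-u^\circ_n=-\frac{\xi_{n+1}-u^\circ_n}{t_{j+1}+h-n-1}.
$$
These are martingale differences whose squared bounds sum to at most $C/h=C\nu^2N^{-16}$. By Azuma's inequality, $u^\circ$ moves by at most $\nu N^{-7}$ on an overwhelming event. We also have the identity
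$$
R^\circ_n-c_e(n)=h(v_\beta-u^\circ_n)+(t_{j+1}-n)(\bar v_e-u^\circ_n). \tag{13}
$$
At $n=t+\tau$, (7), (12) and (13) give $|u^\circ_n-\bar v_e|\le Cj\nu N^{-7}$. This bound then holds throughout the phase, so no freezing occurs, and $|u^\circ_n-v_\beta|\le C\nu j^{-2}$. By (13), the walk stays in its tube and ends within $h\nu$ of $x_\beta$.

*Changes of formula.* On the overwhelming event just described, both (9) and (10) equal $v_e+O(\nu j^{-2})$ at time $t+\tau$. At time $t_{j+1}$, both (10) and the next block's formula (9) equal $v_\beta+O(\nu j^{-2})$.

Let $\Delta^\circ_{n+1}$ be the change from time $n$ to time $n+1$ in the formula that $R^\circ$ uses at time $n$. Set it to zero after freezing. Put $\varepsilon_k=\Delta_k-\Delta_k^\circ$. These errors are bounded, and on the overwhelming event they vanish except at the two changes of formula. Block lengths are polynomial in $j$, so
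$$
\sum_{t<k\le t_{j+1}}\mathbb E|\varepsilon_k|=O(\nu j^{-2}),\qquad\text{and hence}\qquad \sum_kk^{\gamma/2}\,\mathbb E|\varepsilon_k|<\infty. \tag{14}
$$

**Step 6: the conditions.** In block $j$ we have $|\Delta_k^\circ|\le C\nu$, and the absolute conditional drifts of $\Delta^\circ$ sum to at most $C\nu N^{-16}$. Since $b_k=\mathbb E[\Delta_k\mid\mathcal G_{k-1}]$, (14) gives (Q). Condition (Q) implies (S2). It also makes $p_n$ a bounded quasi-martingale, which gives (S1).

It remains to prove (S3). By (14), $n^\gamma\sum_{k>n}|\varepsilon_k|^2\to0$ a.s., so it suffices to treat $\Delta^\circ$. Let $\chi_j=\sum(\mu_{n+1}-\mu_n)^2$, summed over the splitting phase of block $j$. Then
$$
\chi_j=\mu_{t+\tau}^2-\mu_t^2-2\sum\mu_n(\mu_{n+1}-\mu_n).
$$
By (11), $\mathbb E[\chi_j\mid\mathcal G_{t_j}]=1+o(1)$, uniformly. The martingale part of the last sum has second moment at most $\mathbb E\chi_j$, so $\sup_j\mathbb E\chi_j^2<\infty$. Since $\lambda=o(\delta)$ and $1/h=o(\delta^2)$,
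$$
\sum_{t_j<k\le t_{j+1}}\Delta_k^\circ\Delta_k^{\circ\top}=\delta_j^2\big\{\chi_j\theta_j\theta_j^\top+o(1)(1+\chi_j)\big\}, \tag{15}
$$
where the $o(1)$ has a deterministic bound.

We have $t_i^\gamma\delta_i^2=O(1/i)$. So, for any bounded deterministic sequence $(s_i)$, the martingale series
$$
\sum_it_i^\gamma\delta_i^2s_i\big(\chi_i-\mathbb E[\chi_i\mid\mathcal G_{t_i}]\big)
$$
converges a.s. Summation by parts, together with $t_j^\gamma\sum_{i\ge j}\delta_i^2=1$, gives
$$
t_j^\gamma\sum_{i\ge j}\delta_i^2s_i(\chi_i-1)\to0\quad\text{a.s.}
$$
Periodicity and $\delta_{i+1}/\delta_i\to1$ give $t_j^\gamma\sum_{i\ge j}\delta_i^2\theta_i\theta_i^\top\to V$. With (15), this proves (S3) along $n=t_j$. The tail sums decrease in the positive semidefinite order, and $t_{j+1}/t_j\to1$. So (S3) holds along all $n$. ∎

### B.3 Proofs of Theorem 5.3 and Corollary 5.4

Theorem 5.3 follows by applying Lemma A.3 at each typical $\omega\in\Omega_1$. If $V$ is invertible, then so is $B$, and an invertible idempotent is the identity.

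For the corollary, Theorem 5.1 excludes all rates outside the stated set. Theorem 5.2, with $\mathcal T=\mathcal T_q$, $p_\circ(x,y)=q(x)/K$ and $\operatorname{ran}V=\mathcal T_q$, supplies every $\gamma<1$ when $J(K-1)\ge2$. The rate $\gamma=1$ is attained by the Bayes rule with an independent uniform Dirichlet prior at each covariate value.

At $\gamma=1$ we have $\operatorname{ran}B=\operatorname{ran}V=\mathcal T_q$, so $B$ fixes $\mathcal T_q$ pointwise. Let $Z=(X,Y)$ have law $\tilde p$, and write $Z-\tilde p=U_1+U_2$, where
$$
U_1(x,y)=\mathbf 1\{X=x\}\big(\mathbf 1\{Y=y\}-\tilde P(x,y)\big),\qquad U_2(x,y)=\big(\mathbf 1\{X=x\}-q(x)\big)\tilde P(x,y).
$$
These vectors are uncorrelated, and $U_1\in\mathcal T_q$. Therefore
$$
V=\operatorname{Cov}(U_1)+B\operatorname{Cov}(U_2)B^\top .
$$
The first term is block diagonal, with blocks $q(x)\Sigma(\tilde P(x,\cdot))$. The second is positive semidefinite and has rank at most $J-1$. Dividing coordinate $(x,y)$ by $q(x)$ gives the claim. ∎

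### B.4 Proof of Theorem 5.5

Fix $c\in(0,1)$ and an integer $L>3/c$, and put $m=\lceil n/L\rceil$. Let $d_n(\omega)$ be the distance in part (i), evaluated at $p=\tilde p(\omega)$ with $V(\omega)$ in place of $V(p)$. We show that $d_n\to0$ in probability.

Fix a typical $\omega$ and $R>0$, and write $s_m=S_m(\omega)$ and $\bar p_m=p_m(\omega)$. With the notation of Lemma A.4, consider a sequence of $n$ along which
$$
H_m(\omega)\le R,\qquad \eta_m(\omega)\to0. \tag{16}
$$
Pass to a further subsequence with a matrix $B$ as in Lemma A.3. Since $B\Sigma B^\top=V$, we have $\|B\|\le C(\omega)$, where $C(\omega)$ does not depend on $L$, $R$ or the subsequence.

In $\mathbb Q_m$-probability,
$$
\sqrt n\Big\{p_n-\bar p_m-B\,\frac{S_n-s_m-(n-m)\bar p_m}{n}\Big\}\to0,\qquad V_{n,c}\to V. \tag{17}
$$
The first statement is Lemma A.3 at $t=n/m$. The second follows from Lemma A.1(i) and contiguity, because
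$$
(1-c)V_{n,c}=\frac mn\int_{(cn/m,\,n/m]}t^2\,d[G^m]_t\to(1-c)V .
$$

We next transfer (17) to $p^\infty$. By order invariance, both statistics are functions of $(S_k)_{2m\le k\le Lm}$ once $n$ is large. Since $\sqrt m|\bar p_m-p|\le R$, continuing from $s_m$ with draws from $p$ is contiguous to continuing with draws from $\bar p_m$. So (17) holds for the former continuation.

That continuation has the same transitions as $p^\infty$. At time $2m$, its law is $s_m+\text{multinomial}(m,p)$, whereas the law under $p^\infty$ is $\text{multinomial}(2m,p)$. We have $|s_m-mp|\le R\sqrt m$. By the multinomial local limit theorem, the ratio of these two mass functions is bounded above and below on each set $\{|s-2mp|\le R'\sqrt m\}$, for large $m$. These sets have probability close to one when $R'$ is large. Hence (17) also holds under $p^\infty$.

Rearranging (17), under $p^\infty$,
$$
\sqrt n(p_n-p)=B\sqrt n\Big(\frac{S_n}n-p\Big)+\sqrt n\,(I-B)(\bar p_m-p)-\frac m{\sqrt n}\,B\Big(\frac{s_m}m-\bar p_m\Big)+o_P(1).
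$$
The first term converges to $\mathcal N(0,V)$. The second tends to zero by (16), since $I-B$ vanishes on $\operatorname{ran}V$. The third is deterministic, with norm at most $C(\omega)R\sqrt{m/n}$. Therefore, along every sequence satisfying (16),
$$
\limsup d_n(\omega)\le C(\omega)R/\sqrt L .
$$

By Lemma A.4, every subsequence has a further subsequence along which $\eta_m\to0$ a.s. Dominated convergence then gives, for each $\epsilon>0$,
$$
\limsup_n\mathbb P(d_n>\epsilon)\le\sup_m\mathbb P(H_m>R)+\mathbb P\big(CR/\sqrt L\ge\epsilon\big).
$$
Let $L\to\infty$ and then $R\to\infty$. This shows that $d_n\to0$ in probability.

The sampling law in the definition of $d_n$ depends on $\omega$ only through $\tilde p$. Taking an a.s. convergent subsequence shows that $V$ is a function of $\tilde p$, and (i) follows.

For $c>0$, part (ii) follows from (i) by Slutsky's theorem along a.e. convergent subsequences. For $c=0$, use $V_{n,0}\succeq(1-c')V_{n,c'}$. This bounds the coverage below by a quantity that tends in measure to $2\Phi(z_{1-\alpha/2}\sqrt{1-c'})-1$. Let $c'\downarrow0$. ∎

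## References

- Battiston, M. and Cappello, L. (2026). Limit theorems for almost conditionally identically distributed random variables. arXiv:2611.28967.
- Beneš, V. E. (1981). Exact finite-dimensional filters for certain diffusions with nonlinear drift. *Stochastics* 5.
- Berti, P., Pratelli, L. and Rigo, P. (2004). Limit theorems for a class of identically distributed random variables. *Ann. Probab.* 32.
- Blackwell, D. and Dubins, L. (1962). Merging of opinions with increasing information. *Ann. Math. Statist.* 33.
- Caffarelli, L. A. and Crandall, M. G. (2010). Distance functions and almost global solutions of eikonal equations. *Comm. Partial Differential Equations* 35.
- Ethier, S. N. and Kurtz, T. G. (1986). *Markov Processes: Characterization and Convergence*. Wiley.
- Fong, E. and Yiu, A. (2026). Asymptotics for a class of parametric martingale posteriors. *Biometrika* 113.
- Fortini, S., Ladelli, L. and Regazzini, E. (2000). Exchangeability, predictive distributions and parametric models. *Sankhyā A* 62.
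- Fortini, S., Ng, K., Petrone, S., Rousseau, J. and Wei, S. (2026). Uncertainty decomposition for Bayes-filtered transformers via Bayesian predictive inference. arXiv:2602.04596.
- Fortini, S. and Petrone, S. (2025). Exchangeability, prediction and predictive modeling in Bayesian statistics. *Statist. Sci.* 40.
- Frazier, D. T. and Wang, H. (2026). Concentration and calibration in predictive Bayesian inference. arXiv:2605.00455.
- Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* 14.
- Hill, B. M., Lane, D. and Sudderth, W. (1980). A strong law for some generalized urn processes. *Ann. Probab.* 8.
- Hollmann, N. et al. (2025). Accurate predictions on small data with a tabular foundation model. *Nature* 637.
- Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.
- Karatzas, I. and Shreve, S. E. (1991). *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer.
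- Krylov, N. V. (1980). *Controlled Diffusion Processes*. Springer.
- Kurtz, T. G. and Protter, P. (1991). Weak limit theorems for stochastic integrals and stochastic differential equations. *Ann. Probab.* 19.
- Ladyzhenskaya, O. A., Solonnikov, V. A. and Ural'tseva, N. N. (1968). *Linear and Quasi-linear Equations of Parabolic Type*. AMS.
- Lee, T. and Toner, W. (2026). Order-invariant online learning forces an exponential family. arXiv:2612.28764.
- Shnirelman, A. I. (1994). Generalized fluid flows, their approximation and applications. *Geom. Funct. Anal.* 4.
- Strebl, S. and Jahn, T. (2026). Looking one row ahead: posterior uncertainty within tabular foundation models. arXiv:2612.26375.
- Tehranchi, M. R. (2017). If $B$ and $f(B)$ are Brownian motions, then $f$ is affine. *Rocky Mountain J. Math.* 47.
- van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
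- Wang, H., Fong, E. and Frazier, D. T. (2026). Bagged martingale posteriors: calibrated uncertainty quantification for predictive resampling. arXiv:2609.30622.
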